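\documentclass{llncs}
\usepackage[margin=1.4in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{thmtools,thm-restate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\relint}{\operatorname{relint}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\unit}[1]{\mathbf{e}_{#1}}
\newcommand{\zero}{\mathbf{0}}

\title{Forced Circuits in Low-Dimensional\\ Extended Formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Borgwardt and Brugger proved that a polytope inherits all of its circuits from every extension if and only if each circuit is an edge direction. We show that this equivalence fails when the dimension of the extensions is bounded by any function of the dimension of the polytope. For every $k$, there is a $41$-dimensional polytope, with polynomially many facets in $k$, that has a circuit which is not an edge direction and yet inherits all circuits from every pointed extension of dimension at most $k$. The number of inequalities of the extension is not restricted.

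For a single non-edge direction, we find the exact threshold. The dimension that a pointed extension needs in order to lose this direction is bounded by a constant for polytopes of dimension at most four, and it is unbounded from dimension five on. For the vertical direction in the convex hull of the graph of almost every Boolean function in $n$ variables, it is $2^{n/2}$ up to a factor $O(n)$. Our proofs combine a linear-algebraic characterization of non-inheritance with a count of zero-patterns.
\end{abstract}

\section{Introduction}

The circuits of a polyhedron, also known as elementary vectors \cite{r-69}, are the directions of the lines that arise as intersections of translated facet hyperplanes. They contain the edge directions, and they are the admissible steps in circuit augmentation and in the study of circuit diameters; see \cite{nat-26} for recent progress. Many polytopes in optimization are only accessible as the projection of another polyhedron, called an \emph{extension}. Every edge direction of such a polytope is the image of a circuit of the extension, which makes circuits a tool for finding edge directions \cite{or-04}.

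Borgwardt and Brugger \cite{bb-22} showed that nothing more can be said in general. For every direction that is not an edge direction of a pointed polyhedron $P$, they construct an extension none of whose circuits projects to this direction \cite[Theorem~6]{bb-22}. Hence $P$ inherits its circuits from all extensions precisely when all its circuits are edge directions \cite[Theorem~4]{bb-22}. We study the quantitative side of these results:

\begin{center}
\textit{How many variables does an extension need in order to lose a circuit?}
\end{center}

\noindent We will see that the answer is not governed by the dimension of $P$. Section~\ref{sec:motivation} explains the background of the question, Section~\ref{sec:definitions} fixes notation, and Section~\ref{sec:outline} states our results.

\subsection{Motivation}\label{sec:motivation}

Several results of \cite{bb-22} suggest that circuits are easy to lose. In the minimal counterexamples of that paper, one additional dimension suffices to lose every circuit that is not an edge direction. Any non-injective linear map of rank at least three loses a circuit for a suitable polytope. Any polyhedron of dimension at least four with a non-degenerate vertex has a projection, one dimension lower, with a new circuit.

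The situation is different when $P$ is prescribed. For a polytope, the proof of \cite[Theorem~6]{bb-22} uses a disjunctive formulation whose dimension is at least the number of vertices minus one. One might expect that a few additional variables and a generic perturbation would do as well. If they do not, then a bound on the number of variables alone can force the inheritance of circuits that are not edge directions. Sufficient conditions for such nontrivial inheritance are the direction for future work proposed in \cite{bb-22}.

We are not aware of earlier lower bounds for this problem. Known lower bounds on the number of variables of a formulation, such as \cite{cdf-20}, assume that it has few inequalities, and we make no such assumption. Our counting argument follows the method of Pudl\'ak and R\"odl \cite{pr-92} and of R\'onyai, Babai, and Ganapathy \cite{rbg-01} for representations of graphs and Boolean functions by subspaces, in particular span programs \cite{kw-93}. Counting and genericity were applied to the number of \emph{facets} of extensions in \cite{rot-13,frt-12}.

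\subsection{Notation and Definitions}\label{sec:definitions}

We write $\V(P)$ for the vertex set of a polytope $P$. For a nonempty convex set $F$, we write $\lin(F)$ for the linear subspace parallel to $\aff(F)$.

\paragraph{Circuits.}
Let $Q=\{y\in\R^N\colon By\le d\}$ be a full-dimensional pointed polyhedron with an irredundant description. A vector $h\ne\zero$ is a \emph{circuit} of $Q$ if the rows of $B$ that vanish on $h$ have rank $N-1$. For a polyhedron of lower dimension, the definition is applied within its affine hull. This agrees with the definition by minimal supports in \cite{bb-22}. The set $\C(Q)$ of circuits is closed under nonzero scaling. Every description of a full-dimensional polyhedron contains the irredundant one up to scaling. So the rows vanishing on a circuit have rank $N-1$ in redundant descriptions, too.

\paragraph{Extensions.}
An \emph{extension} of a polytope $P$ is a pointed polyhedron $Q$ together with an affine map $\pi$ such that $\pi(Q)=P$. Whenever $\pi$ is applied to directions, we mean its linear part. Pointedness excludes a degenerate case: under the conventions of \cite{bb-22}, all circuits of $P\times\R$ project to $\zero$. A vector $g\neq\zero$ is \emph{inherited} from $Q$ if $g\in\pi(\C(Q))$, and $Q$ \emph{loses} $g$ otherwise. We define
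\[
 \delta(P,g):=\min\{\dim(Q)\colon (Q,\pi)\text{ is an extension of $P$ that loses } g\}.
\]
Edge directions are never lost \cite[Lemma~1]{bb-22}, so $\delta(P,g)=\infty$ for them. As $P$ is an extension of itself,
\begin{equation}\label{eq:self}
 \delta(P,g)>\dim(P)\quad\Longrightarrow\quad g\in\C(P).
\end{equation}

\subsection{Contributions and Outline}\label{sec:outline}

Our main result shows that the characterization in \cite[Theorem~4]{bb-22} needs extensions of unbounded dimension, even when the dimension of $P$ is fixed.

\begin{restatable}{theorem}{thmall}\label{thm:all}
For every integer $k\ge41$, there is a rational polytope $P$ of dimension $41$ with $O(k^8\log^4k)$ facets such that
\begin{enumerate}
\item[(i)] up to scaling, exactly one circuit of $P$ is not an edge direction, and
\item[(ii)] $\C(P)\subseteq\pi(\C(Q))$ for every extension $(Q,\pi)$ of $P$ with $\dim(Q)\le k$.
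\end{enumerate}
\end{restatable}

For a single prescribed direction, as in \cite[Theorem~6]{bb-22}, we determine exactly in which dimensions a bound exists.

\begin{restatable}{theorem}{thmthreshold}\label{thm:threshold}
\begin{enumerate}
\item[(i)] If $P$ is a polytope with $\dim(P)\le4$ and $g\neq\zero$ is not an edge direction of $P$, then $\delta(P,g)\le1264$.
\item[(ii)] For all $k\ge n\ge5$, there is an $n$-dimensional polytope $P$ with a circuit $g$ that is not an edge direction and satisfies $\delta(P,g)>k$. For $n=5$, it can be chosen with $O(k^4\log^2k)$ vertices.
\end{enumerate}
\end{restatable}

We have not tried to optimize the constants $41$ and $1264$. For $0/1$ polytopes, the dimension needed can be exponential, and we obtain nearly matching bounds for a natural family.

\begin{restatable}{theorem}{thmboolean}\label{thm:boolean}
For $f\colon\{0,1\}^n\to\{0,1\}$, let $P_f:=\conv\{(x,f(x))\colon x\in\{0,1\}^n\}$. Then $\unit{n+1}$ is not an edge direction of $P_f$, and $\delta(P_f,\unit{n+1})\le n+3\cdot2^{n/2}$. If $n$ is sufficiently large, then for all but a fraction $2^{-2^{n-1}}$ of the functions $f$, the vector $\unit{n+1}$ is a circuit of $P_f$ and
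\[
 \delta(P_f,\unit{n+1})>\frac{2^{n/2}}{3n}.
\]
\end{restatable}

Thus the dimension of the extension in \cite[Theorem~6]{bb-22}, which is linear in $|\V(P)|$, cannot be reduced in general below $\sqrt{|\V(P)|}$ by more than a logarithmic factor.

After some preliminaries in Section~\ref{sec:prelim}, we characterize $\delta(P,g)$ in terms of affine subspaces in Section~\ref{sec:char}. As a by-product, every polytope has one extension, of dimension $|\V(P)|-1$, that loses all non-edge circuits at once. We prove Theorems~\ref{thm:threshold} and~\ref{thm:boolean} in Section~\ref{sec:single} and Theorem~\ref{thm:all} in Section~\ref{sec:all}. Section~\ref{sec:final} contains some final remarks.

\section{Preliminaries}\label{sec:prelim}

The following standard fact is the source of all inherited circuits in this paper. We include its short proof.

\begin{lemma}\label{lem:flat}
If $G_1,\dots,G_r$ are nonempty faces of a pointed polyhedron $Q$, then $\lin(G_1)\cap\dots\cap\lin(G_r)$ is spanned by circuits of $Q$.
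\end{lemma}
\begin{proof}
We may assume that $Q=\{y\in\R^N\colon By\le d\}$ is full-dimensional and irredundantly described. The intersection is the kernel of a linearly independent set of rows of $B$. Since $Q$ is pointed, further rows of $B$ complete this set to a basis. The vectors of the dual basis that belong to the added rows span the kernel. Each of them is annihilated by $N-1$ independent rows and is therefore a circuit. \qed
\end{proof}

\begin{lemma}\label{lem:face}
If $F$ is a nonempty face of a polytope $P$, then $\delta(F,g)\le\delta(P,g)$.
\end{lemma}
\begin{proof}
Let $(Q,\pi)$ be an extension of $P$ that loses $g$. Its face $Q':=Q\cap\pi^{-1}(F)$ is an extension of $F$. A circuit of $Q'$ spans the intersection of $\lin(Q')$ with the direction spaces of some facets of $Q'$. These are faces of $Q$, so $\C(Q')\subseteq\C(Q)$ by Lemma~\ref{lem:flat}. Hence $Q'$ loses $g$. \qed
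\end{proof}

The \emph{zero-pattern} of a sequence of polynomials at a point is the set of indices of the polynomials that vanish there.

\begin{proposition}[\cite{hei-83,rbg-01}]\label{prop:zero}
A sequence of $s$ real polynomials of degree at most $d$ in $p$ variables has at most $(sd+1)^p$ zero-patterns.
\end{proposition}

\section{A Characterization of Non-Inheritance}\label{sec:char}

Let $P\subseteq\R^n$ be a full-dimensional polytope with facets $F_1,\dots,F_p$. A \emph{lift} of $P$ of dimension $N$ consists of an affine surjection $\pi\colon\R^N\to\R^n$ and affine subspaces $A_1,\dots,A_p\subseteq\R^N$ such that
\begin{itemize}
\item $\pi(A_i)\subseteq\aff(F_i)$ for all $i\in[p]$, and
\item every vertex $v$ of $P$ has a preimage $z_v$ that lies in all $A_i$ with $v\in F_i$.
\end{itemize}
For $I\subseteq[p]$, put $L_I:=\bigcap_{i\in I}\lin(A_i)$, where $L_\emptyset=\R^N$. The lift \emph{avoids} $g$ if $\pi(L_I)\ne\R g$ for all $I\subseteq[p]$.

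A lift involves no inequalities. Nevertheless, it captures which directions can be lost. The proof uses generic vectors in prescribed subspaces, a device that goes back to Lov\'asz \cite{lov-77}.

\begin{theorem}\label{thm:char}
Let $P\subseteq\R^n$ be a full-dimensional polytope and let $D\subseteq\R^n\setminus\{\zero\}$ be finite. Then $P$ has an $N$-dimensional extension that loses all $g\in D$ if and only if it has an $N$-dimensional lift that avoids all $g\in D$. The extension can be chosen to be a polytope.
\end{theorem}
\begin{proof}
Given such an extension $(Q,\pi)$, identify $\aff(Q)$ with $\R^N$ and put $A_i:=\aff(Q\cap\pi^{-1}(F_i))$. This is a lift. By Lemma~\ref{lem:flat}, $L_I$ is spanned by circuits of $Q$. If $\pi(L_I)=\R g$, one of them is sent to a nonzero multiple of $g$. So the lift avoids all $g\in D$.

Conversely, consider a lift that avoids all $g\in D$. For $i\in[p]$, let $U_i$ be the space of affine functions on $\R^N$ that vanish on $A_i$. It contains the function $s_i$ whose value at $y$ is the slack of $\pi(y)$ in the inequality for $F_i$. Let $U_0$ be the space of all affine functions. We choose
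\begin{itemize}
\item for each $i\in[p]$, a basis of $U_i$ of which $s_i$ is a combination with positive coefficients, and whose members are positive at $z_v$ for all vertices $v\notin F_i$;
\item $N+1$ functions in $U_0$ whose nonnegativity defines a simplex with all $z_v$ in its interior.
\end{itemize}
Such bases exist. If $s_i,w_2,\dots,w_l$ is a basis of $U_i$, take $s_i-\varepsilon\sum_jw_j$ and the functions $s_i+\varepsilon w_j$ for a small $\varepsilon>0$. Moreover, the admissible choices form an open set.

Let $Q$ be the polytope on which all chosen functions are nonnegative. It contains every $z_v$, and every $s_i$ is nonnegative on it, so $\pi(Q)=P$. All chosen functions are positive at the barycenter of the points $z_v$, so $\dim(Q)=N$.

We use a bar to denote linear parts. For $g\in D$, let $Y_g$ be the space of linear functions that vanish on all directions $y$ with $\pi(y)\in\R g$. We impose one more condition, for every function $u$ chosen from a space $U_i$, every set $J$ of other chosen functions, and every $g\in D$:
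\begin{equation}\label{eq:generic}
 \bar u\in\spn(\bar J)+Y_g\quad\Longrightarrow\quad\bar U_i\subseteq\spn(\bar J)+Y_g .
\end{equation}
When the other functions are fixed, \eqref{eq:generic} excludes only finitely many proper subspaces of $U_i$ for $u$. By Fubini's theorem, almost every admissible choice satisfies all these conditions.

Suppose that $\pi(h)=g\in D$ for some $h\in\C(Q)$. The chosen functions whose linear parts vanish on $h$ have linear parts spanning $h^\perp$, and $Y_g\subseteq h^\perp$. Among these functions, take a minimal set $J$ with $Y_g\subseteq\spn(\bar J)$. Let $I$ be the set of indices of the spaces from which the members of $J$ were chosen. For $u\in J$, minimality implies that $\bar u$ lies in the sum of $Y_g$ and the span of the other members of $\bar J$. By \eqref{eq:generic}, $\bar U_i\subseteq\spn(\bar J)$ for all $i\in I$. Hence
\[
 Y_g\subseteq\sum_{i\in I}\bar U_i\subseteq h^\perp .
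\]
The second inclusion shows that $0\notin I$ and $h\in L_I$. The first one shows that $\pi(L_I)\subseteq\R g$. Thus $\pi(L_I)=\R g$, a contradiction. \qed
\end{proof}

Our first application strengthens \cite[Theorem~6]{bb-22} for polytopes, where the extension depends on the circuit to be lost.

\begin{corollary}\label{cor:simplex}
Every polytope $P$ has an extension of dimension $|\V(P)|-1$ that loses every circuit of $P$ that is not an edge direction.
\end{corollary}
\begin{proof}
We may assume that $P$ is full-dimensional. Let the points $z_v$ be affinely independent and put $A_i:=\aff\{z_v\colon v\in\V(F_i)\}$. Then $\pi(L_I)$ is the direction space of the face $\bigcap_{i\in I}F_i$, or $\{\zero\}$ if this face is empty. It equals $\R g$ only if $g$ is an edge direction. Apply Theorem~\ref{thm:char} to representatives of the other circuits. \qed
\end{proof}

For the remaining upper bounds, we only need to treat the facets parallel to $g$. In a space $\R^r\times\R$, we call the last coordinate the \emph{height} and the direction $(\zero,1)$ \emph{vertical}. A vertical facet of a full-dimensional polytope lies over a facet of its projection to $\R^r$.

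\begin{lemma}\label{lem:vertical}
Let $P\subseteq\R^r\times\R$ be a full-dimensional polytope and $g=(\zero,1)$. Let $E$ be an affine space with an affine function $\tau$, and let an affine subspace $E_i\subseteq E$ be given for each vertical facet $F_i$. Suppose that
\begin{enumerate}
\item[(i)] for every vertex $v=(x,t)$ of $P$, some $u_v\in E$ with $\tau(u_v)=t$ lies in all $E_i$ with $v\in F_i$, and
\item[(ii)] the linear part of $\tau$ vanishes on $\bigcap_{i\in I}\lin(E_i)$ whenever the normals of the vertical facets $F_i$, $i\in I$, have rank $r$.
\end{enumerate}
Then $\delta(P,g)\le r+\dim(E)$.
\end{lemma}
\begin{proof}
Define $\pi(x,u):=(x,\tau(u))$ on $\R^r\times E$. For a vertical facet with $\aff(F_i)=H_i\times\R$, put $A_i:=H_i\times E_i$. For any other facet, put $A_i:=\pi^{-1}(\aff(F_i))$. By (i), this is a lift. If $I$ contains a facet that is not vertical, then $g\notin\pi(L_I)$. If $I$ consists of vertical facets whose normals have rank less than $r$, then $L_I$ contains a vector $(x,\zero)$ with $x\ne\zero$. In the remaining case, $\pi(L_I)=\{\zero\}$ by (ii). So the lift avoids $g$, and Theorem~\ref{thm:char} applies. \qed
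\end{proof}

\section{Losing a Single Circuit}\label{sec:single}

\subsection{A Counting Lemma}

All our lower bounds come from one observation. If an extension loses the vertical direction, then a few of its affine subspaces determine the heights of many vertices. Subspaces of a low-dimensional space cannot store that much information.

\begin{lemma}\label{lem:count}
Let $W$ be a finite nonempty set, let $b\colon W\to\R$, and let $\emptyset\ne I_w\subseteq[m]$ for $w\in W$. Suppose that for every $f\colon W\to\{0,1\}$ we are given a polytope $P_f\subseteq\R^r\times\R$ and affine subspaces $H_1,\dots,H_m\subseteq\R^r$, which may depend on $f$, such that
\begin{enumerate}
\item[(i)] $P_f\cap(H_i\times\R)$ is a nonempty face of $P_f$ for all $i\in[m]$, and
\item[(ii)] for all $w\in W$, the set $\bigcap_{i\in I_w}H_i$ is a single point $x_w$, and $P_f$ contains $(x_w,\,b(w)+f(w))$.
\end{enumerate}
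Let $g=(\zero,1)$ and $N\ge1$. Then the number of functions $f$ with $\delta(P_f,g)\le N$ is at most
\[
 \bigl(5(N+1)^2|W|\bigr)^{m(N+1)^2}.
\]
\end{lemma}
\begin{proof}
Let $(Q,\pi)$ be an extension of $P_f$ that loses $g$, with $Q\subseteq\R^N$. Let $\tau(y)$ be the height of $\pi(y)$. By (i), $Q\cap\pi^{-1}(H_i\times\R)$ is a face of $Q$. Let $A_i$ be its affine hull.

Fix $w\in W$. By (ii), $\bigcap_{i\in I_w}A_i$ contains a preimage of $(x_w,b(w)+f(w))$, and $\pi$ sends its direction space into $\R g$. This direction space is spanned by circuits of $Q$ by Lemma~\ref{lem:flat}. Since $Q$ loses $g$, all of them are sent to $\zero$. Therefore
\begin{equation}\label{eq:height}
 \bigcap_{i\in I_w}A_i\ne\emptyset,\quad\text{and $\tau$ is constantly $b(w)+f(w)$ on this set.}
\end{equation}

Write $A_i$ as the common zero set of $N$ affine functions, whose coefficients form the rows of a matrix $X_i\in\R^{N\times(N+1)}$. Stack the matrices $X_i$, $i\in I_w$, into a matrix $X_w$, and obtain $X_w^+$ by appending the coefficients of $\tau-b(w)$. By \eqref{eq:height}, we have $f(w)=0$ if and only if $X_w$ and $X_w^+$ have the same rank.

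The rank of a real matrix is determined by the set of those $j$ for which the sum of the squares of its $j\times j$ minors vanishes. Thus $f$ is determined by the zero-pattern of $2(N+1)|W|$ polynomials of degree at most $2(N+1)$. Their variables are the at most $m(N+1)^2$ coefficients of $X_1,\dots,X_m$ and $\tau$. The polynomials themselves do not depend on $f$, so Proposition~\ref{prop:zero} gives the bound. \qed
\end{proof}

We will use the following special case twice. For $k\ge2$, let $q(k)$ be the least integer $q\ge2$ with $q>6(k+1)^2\log_2q$. Then $q(k)=O(k^2\log k)$.

\begin{corollary}\label{cor:grid}
In the setting of Lemma~\ref{lem:count}, let $|W|=q^2$ and $m=2q$ for $q=q(k)$. Then $\delta(P_f,g)>k$ for some $f$.
\end{corollary}
\begin{proof}
Since $5(k+1)^2q^2\le q^3$, the bound for $N=k$ is at most $q^{6q(k+1)^2}<2^{q^2}$. \qed
\end{proof}

\subsection{Graphs of Boolean Functions}

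\thmboolean*

\begin{proof}
No two vertices of $P_f$ differ only in height, so $\unit{n+1}$ is not an edge direction.

For the lower bound, apply Lemma~\ref{lem:count} with $W=\{0,1\}^n$, $b=0$, and the $m=2n$ hyperplanes $x_j=0$ and $x_j=1$. The set $I_w$ consists of the hyperplanes through $w$. Let $N:=\lfloor2^{n/2}/(3n)\rfloor$. For large $n$, we have $5(N+1)^22^n\le2^{2n}$. The number of functions with $\delta(P_f,\unit{n+1})\le N$ is then at most
\[
 2^{4n^2(N+1)^2}=2^{(4/9+o(1))2^n}\le2^{2^{n-1}}.
\]
For all other functions, $\unit{n+1}$ is a circuit by \eqref{eq:self}.

For the upper bound, we may assume that $P_f$ is full-dimensional, since otherwise $\unit{n+1}\notin\lin(P_f)$ and $P_f$ itself loses this vector. We use spaces of subfunctions, as in Nisan's work on algebraic branching programs \cite{nis-91}. For $x\in\{0,1\}^n$ and $0\le j\le n$, let $f_{x,j}$ be the real function $f(x_1,\dots,x_j,\cdot)$ on $\{0,1\}^{n-j}$. The span $T_j$ of all $f_{x,j}$ has dimension at most $\min\{2^j,2^{n-j}\}$. Hence
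\[
 E:=\{f\}\times T_1\times\dots\times T_n
\]
has dimension at most $3\cdot2^{n/2}$. Write its points as $u=(u_0,\dots,u_n)$ and put $\tau(u):=u_n\in\R$.

Every vertical facet of $P_f$ is given by an equation $x_j=c$ with $c\in\{0,1\}$. We assign to it the subspace $\{u\in E\colon u_j=u_{j-1}(c,\cdot)\}$. The points $(f_{x,0},\dots,f_{x,n})$ satisfy condition (i) of Lemma~\ref{lem:vertical}. A set of vertical facets of rank $n$ contains a facet for every $j\in[n]$. A common direction of the corresponding subspaces has $u_0=0$, and so $u_1=\dots=u_n=0$ by induction. This is condition (ii). \qed
\end{proof}

\subsection{The Threshold at Dimension Five}

A four-dimensional polytope can have quadratically many vertices in its number of facets, whereas a three-dimensional one cannot. This difference, applied to the projection of $P$ along $g$, is behind the next result.

\thmthreshold*

\begin{proof}[of part (ii)]
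Let $q=q(k)$ and $W=\{0,\dots,q-1\}^2$, and put
\[
 P_f:=\conv\{(i,i^2,j,j^2,f(i,j))\colon(i,j)\in W\}\subseteq\R^4\times\R .
\]
The vertical direction $g$ is not an edge direction of $P_f$. Consider the $q$ planes in $\R^4$ on which $(x_1,x_2)=(i,i^2)$ and the $q$ planes on which $(x_3,x_4)=(j,j^2)$. They satisfy the assumptions of Lemma~\ref{lem:count} with $b=0$. By Corollary~\ref{cor:grid}, $\delta(P_f,g)>k$ for some $f$. By \eqref{eq:self}, $g$ is a circuit of $P_f$. In particular $g\in\lin(P_f)$, and so $\dim(P_f)=5$. This polytope has $q^2$ vertices. For $n>5$, take $P_f\times[0,1]^{n-5}$ and use Lemma~\ref{lem:face} and \eqref{eq:self}. \qed
\end{proof}

\begin{proof}[of part (i)]
If $g\notin\lin(P)$, then $P$ itself loses $g$. Otherwise, by Lemma~\ref{lem:face}, we may multiply $P$ by a cube and assume that $P\subseteq\R^3\times\R$ is full-dimensional and $g=(\zero,1)$. Let $\bar P$ be the projection of $P$ to $\R^3$. Since $g$ is not an edge direction, only one point $(p,t_p)$ of $P$ lies over each vertex $p$ of $\bar P$. We call the vertices and edges of $\bar P$ \emph{cells}.

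We first claim that any set of $s\geq1$ facets of $\bar P$ has a member that shares at most $20$ cells with the other members. By planarity, at most $3s$ edges lie in two members, which gives at most $6s$ incidences. Now let $s'$ vertices lie in at least two members. For each of them, join two of these members. The result is a planar multigraph with multiplicities at most two, so $s'\le6s$. The incidence graph between these vertices and the members is planar and bipartite, so it has at most $2(s+s')\le14s$ edges. The claim follows by averaging.

Consequently, the facets of $\bar P$ can be ordered so that each shares at most $20$ cells with earlier facets. The first facet that contains a cell is the \emph{host} of this cell.

We work in $\R^2\times\R^{1260}$ and call the first two coordinates of a vector its \emph{head}. For each facet $\Phi$, choose a $1260\times20$ matrix $T_\Phi$ so that the columns of all these matrices are in general position. Define the \emph{block}
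\[
 V_\Phi:=\{(a,\,T_\Phi(a,w))\colon a\in\R^2,\ w\in\R^{18}\}.
\]
Any $63$ blocks form a direct sum. For each cell $\sigma$ with host $\Phi$, choose a subspace $S_\sigma\subseteq V_\Phi$ as follows. If $\sigma$ is a vertex $p$, it is spanned by one vector with head $(1,t_p)$. If $\sigma$ is an edge, it is spanned by two vectors with heads $(1,0)$ and $(0,1)$. We take the parameters $w\in\R^{18}$ of all these vectors in general position. Then any nine spaces $S_\sigma$ with the same host form a direct sum. Finally, put
\[
 X_\Phi:=V_\Phi+\sum_{\sigma\subseteq\Phi}S_\sigma .
\]

Let $\Phi_1,\Phi_2,\Phi_3$ be distinct facets. Each $X_{\Phi_i}$ is a sum of subspaces of at most $21$ blocks, so the intersection of the three spaces can be computed block by block. Fix one of the blocks $V_\Psi$ involved. The component of $X_{\Phi_i}$ in it is $V_\Psi$ if $\Phi_i=\Psi$. Otherwise, it is the sum of the $S_\sigma$ over the cells $\sigma\subseteq\Phi_i$ with host $\Psi$. There are at most three such cells, as two facets share at most an edge. So at most nine cells occur, and the intersection of the three components is the sum of the $S_\sigma$ over the cells with host $\Psi$ that lie in all three facets. Three distinct facets have no common edge and at most one common vertex. Hence
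\begin{equation}\label{eq:triple}
 X_{\Phi_1}\cap X_{\Phi_2}\cap X_{\Phi_3}\ \text{ is $\{\zero\}$ or $S_p$ for a vertex $p$.}
\end{equation}

We apply Lemma~\ref{lem:vertical}. Let $E$ be the hyperplane on which the first coordinate is $1$, and let $\tau$ be the second coordinate. To a vertical facet of $P$ over $\Phi$, assign $X_\Phi\cap E$. For a vertex $v=(x,t)$ of $P$, choose $u_v$ with head $(1,t)$. We take it from $S_\sigma$ if $x$ lies in the relative interior of a cell $\sigma$, from $V_\Phi$ if $x$ lies in the relative interior of a facet $\Phi$, and arbitrarily otherwise. This gives condition (i). A set of vertical facets of rank three has at least three members. By \eqref{eq:triple}, their subspaces have no common nonzero direction, which gives condition (ii). Thus $\delta(P,g)\le3+1261$. \qed
\end{proof}

\section{Forcing the Inheritance of All Circuits}\label{sec:all}

The polytopes of Section~\ref{sec:single} have one circuit that is hard to lose, but we have no control over their other circuits. To prove Theorem~\ref{thm:all}, we store the function $f$ in a polytope in which every other circuit is an edge direction. We build it from products of polygons, because they have the following property:
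\begin{equation}\label{eq:polygons}
\begin{minipage}{0.85\textwidth}
In a product of polygons, every intersection of direction spaces of facets is the direction space of a face.
\end{minipage}
\end{equation}
Indeed, in each factor the intersection is the plane, an edge direction, or $\{\zero\}$.

Two polygons will hold the values of $f$. Twenty more will restrict five linear coordinates to a grid and supply the edges we need. Throughout, $q\ge2$, $W=\{0,\dots,q-1\}^2$, and $f\colon W\to\{0,1\}$ is arbitrary.

\subsection{Storing the Heights}

For $(i,j)\in W$, put
\[
 x_{ij}:=qi+j,\qquad y_{ij}:=qi-j,\qquad s_{ij}:=2x_{ij}^2+2y_{ij}^2=4q^2i^2+4j^2 .
\]
Both $x_{ij}$ and $y_{ij}$ run bijectively through $q^2$ consecutive integers. Define the polygons
\begin{align*}
 R_1&:=\conv\{(x_{ij},\,2x_{ij}^2+f(i,j))\colon(i,j)\in W\},\\
 R_2&:=\conv\{(y_{ij},\,-2y_{ij}^2+f(i,j))\colon(i,j)\in W\}.
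\end{align*}
The second differences of the ordinates are at least $2$ for $R_1$ and at most $-2$ for $R_2$. So all listed points are vertices, and they lie on the lower boundary of $R_1$ and the upper boundary of $R_2$. Neither polygon has a vertical edge. Let
\[
 K:=\{(x,y,s,t)\in\R^3\times\R\colon(x,t)\in R_1,\ (y,t-s)\in R_2\},
\]
and let $\bar K$ be its projection to $\R^3$. The polytope $K$ is linearly isomorphic to $R_1\times R_2$, and it has no vertical facet. Over the point $(x_{ij},y_{ij},s_{ij})$, the two polygons give the same lower and upper bound on $t$:
\begin{equation}\label{eq:pinch}
 (x_{ij},y_{ij},s_{ij},t)\in K\quad\Longleftrightarrow\quad t=2x_{ij}^2+f(i,j).
\end{equation}

Next, we construct a grid whose image meets $\bar K$ only in these points, while its grid lines in each coordinate direction reach every face of $K$.

\begin{lemma}\label{lem:grid}
There are a rational linear map $M\colon\R^5\to\R^3$ with nonzero columns, sets $Z_1,\dots,Z_5\subseteq\mathbb{Q}$, and points $z^{ij}\in Z_1\times\dots\times Z_5$ for $(i,j)\in W$ with the following properties. Each $|Z_l|$ is odd, at least $3$, and in $O(q^4)$. Moreover:
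\begin{enumerate}
\item[(i)] $Mz^{ij}=(x_{ij},y_{ij},s_{ij})$. Coordinates $1,3,5$ of $z^{ij}$ depend only on $i$, and coordinates $2,4$ depend only on $j$.
\item[(ii)] The points $z^{ij}$ are the only points $z\in Z_1\times\dots\times Z_5$ with $Mz\in\bar K$.
\item[(iii)] For every $l\in[5]$ and every nonempty face $F$ of $K$, there are $z\in\R^5$ and $t\in\R$ with $(Mz,t)\in\relint(F)$ and $z_e\in Z_e$ for all $e\ne l$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a large integer $\Lambda$, put
\begin{align*}
 Mz&:=(qz_1+z_2+z_5,\ \ qz_1-z_2,\ \ z_3+z_4-\Lambda z_1-q\Lambda z_2),\\
 z^{ij}&:=(i,\ j,\ \Lambda i+4q^2i^2,\ q\Lambda j+4j^2,\ 0).
\end{align*}
Then (i) holds. Initially, let $Z_l$ be the set of $l$th coordinates of the points $z^{ij}$. Consider a grid point whose first four coordinates come from the indices $i,j,i',j'$. The third coordinate of its image is
\[
 \Lambda\bigl(i'-i+q(j'-j)\bigr)+4q^2i'^2+4j'^2 .
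\]
The factor of $\Lambda$ is a nonzero integer unless $(i',j')=(i,j)$. As $\bar K$ is bounded, (ii) holds if $\Lambda$ is large enough.

The vector $\kappa:=(1,q,\Lambda,q^2\Lambda,-2q)$ lies in the kernel of $M$. For $J\subseteq[5]$, let $\kappa_J$ agree with $\kappa$ on $J$ and be zero elsewhere. We claim that $M\kappa_J=\zero$ only for $J=\emptyset$ and $J=[5]$. The first two rows of $M$ force $J$ to contain all or none of the indices $1,2,5$. The third row then forces it to contain both or neither of $3,4$, respectively.

We now treat the pairs $(l,F)$ one at a time. Since $M$ is surjective, there is a rational point $(z^0,t)$ with $(Mz^0,t)\in\relint(F)$. For a large integer $\theta$, put $z:=z^0+\theta\kappa$, and add $z_e$ to $Z_e$ for all $e\ne l$. This establishes (iii) for $(l,F)$. Any new grid point uses the new values on some nonempty set $J\subseteq[5]\setminus\{l\}$. Its image is $\theta M\kappa_J$ plus a vector from a finite set that does not depend on $\theta$. Since $M\kappa_J\ne\zero$, property (ii) is preserved for large $\theta$.

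The polytope $K$ has $(2q^2+1)^2$ nonempty faces, so $|Z_l|=O(q^4)$. Finally, the columns of $M$ are nonzero, so adding one sufficiently large number to a set $Z_l$ preserves (ii). In this way we make each $|Z_l|$ odd and at least $3$. \qed
\end{proof}

\subsection{A Coordinate with Prescribed Vertex Values}

A single polygon can have any prescribed set of first coordinates at its vertices, but each of its edges then covers only part of the range. With four polygons, every edge direction is available at every value in a given interval.

\begin{lemma}\label{lem:gadget}
Let $Z\subseteq[-\rho,\rho]$ be a finite set of odd cardinality at least $3$, and let $\lambda>2\rho$. There are a product $\Gamma\subseteq\R^8$ of four polygons with $|Z|$ vertices each and a linear function $\zeta$ on $\R^8$ such that:
\begin{enumerate}
\item[(i)] Every element of $Z$ is the value of $\zeta$ at a vertex of $\Gamma$. All other values at vertices have absolute value at least $\lambda-\rho$.
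\item[(ii)] For every face $E$ of $\Gamma$ of dimension $1$ or $2$ and every $c\in[-\rho,\rho]$, there is a face $E'$ with $\lin(E')=\lin(E)$ and $c\in\zeta(\relint(E'))$.
\end{enumerate}
If $Z$ and $\lambda$ are rational, then so are $\Gamma$ and $\zeta$.
\end{lemma}
\begin{proof}
Write $Z=\{z_{-r}<\dots<z_r\}$. With $i$ ranging over $\{-r,\dots,r\}$, put $X_0:=\{\lambda i+z_i\}$ and $X_1=X_2=X_3:=\{\lambda i\}$. We call $i$ the \emph{index} of the corresponding element. Let $\Gamma$ be the product of the polygons $\conv\{(\xi,\xi^2)\colon\xi\in X_a\}$ for $a=0,\dots,3$, and let $\zeta$ be the sum of their first coordinates. At the vertex with indices $i_0,\dots,i_3$, its value is $\lambda\sum_ai_a+z_{i_0}$. This proves (i).

For (ii), let $T$ be the set of factors in which $E$ is not a vertex, so $|T|\in\{1,2\}$. For $a\in T$, the first coordinates of the relative interior of this factor of $E$ cover an open interval between two consecutive elements of $X_a$. Let their indices be $i_a$ and $i_a+1$. We obtain $E'$ by keeping these factors and choosing new vertices, with indices $i_a$, in the factors $a\notin T$. Put $\Sigma:=\sum_{a=0}^3i_a$. Two freely chosen indices can have any integer sum in $[-2r,2r]$.

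If $|T|=2$, the two given indices have their sum in $[-2r,2r-2]$, so we can achieve $\Sigma=-1$. Then $\zeta(\relint(E'))$ contains $(-\lambda+\rho,\lambda-\rho)$, and hence $c$.

If $T=\{0\}$, we can achieve both $\Sigma=0$ and $\Sigma=-1$. The resulting faces cover the intervals $(z_{i_0},\lambda+z_{i_0+1})$ and $(-\lambda+z_{i_0},z_{i_0+1})$. Since $z_{i_0}<z_{i_0+1}$, one of them contains $c$.

If $T=\{a\}$ with $a\ne0$, first choose $i_0$ with $z_{i_0}\ne c$. As $i_0+i_a\in[-2r,2r-1]$, we can again achieve both $\Sigma=0$ and $\Sigma=-1$. The resulting faces cover $(z_{i_0},\lambda+z_{i_0})$ and $(-\lambda+z_{i_0},z_{i_0})$, and one of these intervals contains $c$. \qed
\end{proof}

\subsection{The Construction}

We now combine the two lemmas.

\thmall*

\begin{proof}
Let $q=q(k)$ and let $f\colon W\to\{0,1\}$ be arbitrary for now. Take $M$ and $Z_1,\dots,Z_5$ from Lemma~\ref{lem:grid}, and fix one point $z$ as in Lemma~\ref{lem:grid}(iii) for each pair $(l,F)$. Let $\rho$ bound the absolute values of the coordinates of these points and of the elements of all $Z_l$. For $l\in[5]$, obtain $\Gamma_l$ and $\zeta_l$ from Lemma~\ref{lem:gadget} with the parameters $Z_l$, $\rho$, and an integer $\lambda_l>2\rho$. Put
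\[
 G:=\Gamma_1\times\dots\times\Gamma_5\subseteq\R^{40},\qquad
 \mu(w):=M\bigl(\zeta_1(w_1),\dots,\zeta_5(w_5)\bigr),
\]
and define
\begin{equation}\label{eq:P}
 P_f:=\{(w,t)\in\R^{40}\times\R\colon w\in G,\ (\mu(w),t)\in K\}.
\end{equation}
We describe $P_f$ by the facet inequalities of $G$ and of $K$. It is a rational polytope with $O(q^4)=O(k^8\log^4k)$ facets. By Lemma~\ref{lem:grid}(iii) for $F=K$ and Lemma~\ref{lem:gadget}, some $(w,t)\in P_f$ has $(\mu(w),t)$ in the interior of $K$. Moving $w$ slightly into the interior of $G$ shows that $\dim(P_f)=41$. Let $g:=(\zero,1)$.

\smallskip\noindent\emph{Choice of the parameters.}
We choose $\lambda_1,\dots,\lambda_5$ in this order, each sufficiently large. Let $w$ be a vertex of $G$, and suppose that $l$ is the largest index with $\zeta_l(w_l)\notin Z_l$. Then $|\zeta_l(w_l)|\ge\lambda_l-\rho$, while the other four values $\zeta_e(w_e)$ are bounded independently of $\lambda_l,\dots,\lambda_5$. The $l$th column of $M$ is nonzero, so a large $\lambda_l$ ensures $\mu(w)\notin\bar K$. Together with Lemma~\ref{lem:grid}(i) and (ii), this gives
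\begin{equation}\label{eq:vertices}
 w\in\V(G),\ \mu(w)\in\bar K\quad\Longrightarrow\quad\mu(w)=(x_{ij},y_{ij},s_{ij})\text{ for some }(i,j)\in W.
\end{equation}

\smallskip\noindent\emph{The vector $g$ is not an edge direction.}
Suppose that $P_f$ has a vertical edge. The inequalities that are tight along it have rank $40$ and vanish on $g$. Since $K$ has no vertical facet, they all come from $G$. So the edge lies over a vertex $w$ of $G$, and $K$ has more than one point over $\mu(w)$. This contradicts \eqref{eq:vertices} and \eqref{eq:pinch}.

\smallskip\noindent\emph{Every circuit $h\notin\R g$ is an edge direction.}
The rows of our description that vanish on $h$ have kernel $\R h$. By \eqref{eq:polygons}, those from $G$ cut out $\lin(E)$ for a face $E=E_1\times\dots\times E_5$ of $G$. Likewise, those from $K$ cut out $\lin(F)$ for a face $F$ of $K$. Thus
\begin{equation}\label{eq:line}
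 \R h=\{(w,t)\colon w\in\lin(E),\ (\mu(w),t)\in\lin(F)\}.
\end{equation}
For each $e\in[5]$, the vectors in $\lin(E_e)\cap\ker(\zeta_e)$, padded with zeros, belong to the right-hand side. Hence $\dim(E_e)\le2$. Since $h\notin\R g$, there is an index $l$ with $\dim(E_l)\ge1$.

Take the point $z$ fixed for $(l,F)$, and $t$ with $(Mz,t)\in\relint(F)$. For each $e\in[5]$, there are a face $E'_e$ of $\Gamma_e$ with $\lin(E'_e)=\lin(E_e)$ and a point $w_e\in\relint(E'_e)$ with $\zeta_e(w_e)=z_e$. If $\dim(E_e)\ge1$, this is Lemma~\ref{lem:gadget}(ii). If $\dim(E_e)=0$, then $e\ne l$ and $z_e\in Z_e$, so it is Lemma~\ref{lem:gadget}(i).

The resulting point $(w,t)$ lies in $P_f$. The inequalities of $G$ that are tight at it have kernel $\lin(E)$, and those of $K$ have kernel $\lin(F)$. By \eqref{eq:line}, the smallest face of $P_f$ containing $(w,t)$ is an edge in direction $h$.

\smallskip\noindent\emph{Choice of $f$.}
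For every $l$ and every element of $Z_l$, fix a vertex of $\Gamma_l$ at which $\zeta_l$ takes this value. Let $w^{ij}$ be the vertex of $G$ that corresponds to $z^{ij}$ in this way. By Lemma~\ref{lem:grid}(i), the affine subspace
\[
 H_i:=\{w\in\R^{40}\colon w_l=w^{ij}_l\text{ for }l=1,3,5\}
\]
depends only on $i$, and
\[
 H'_j:=\{w\in\R^{40}\colon w_l=w^{ij}_l\text{ for }l=2,4\}
\]
depends only on $j$. Each of these $2q$ subspaces meets $G$ in a face, so its product with $\R$ meets $P_f$ in a face. Moreover, $H_i\cap H'_j=\{w^{ij}\}$, and $(w^{ij},2x_{ij}^2+f(i,j))\in P_f$ by \eqref{eq:pinch}. So Corollary~\ref{cor:grid} applies with $b(i,j)=2x_{ij}^2$. It yields a function $f$ with $\delta(P_f,g)>k$.

Let $P:=P_f$ for this function. Since $k\ge41$, the vector $g$ is a circuit of $P$ by \eqref{eq:self}. This proves (i). An extension of dimension at most $k$ loses neither $g$ nor any edge direction, which proves (ii). \qed
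\end{proof}

The same phenomenon occurs in every dimension above $41$. Multiplying $P$ by a cube only adds circuits that are edge directions \cite[Proposition~1]{bb-22}, and it preserves the lower bound by Lemma~\ref{lem:face}.

\section{Final Remarks}\label{sec:final}

Every circuit of a polytope that is not an edge direction can be lost, but the number of variables needed can grow like a power of the number of vertices, even in fixed dimension. Our examples are obtained by counting, so the function $f$ is not explicit. The smallest dimension in which polytopes as in Theorem~\ref{thm:all} exist for all $k$ lies between $5$ and $41$. We also do not know the worst-case growth of $\delta(P,g)$ over non-edge directions. By Theorem~\ref{thm:boolean} and Corollary~\ref{cor:simplex}, it is between $\Omega(\sqrt{v}/\log v)$ and $v-1$ for polytopes with $v$ vertices.

One may ask whether $\delta(P,g)$ is polynomial for non-edge directions when $P$ has a compact extended formulation. This would have consequences in complexity theory. Let $f$ be computed by a Boolean circuit with $s$ gates of fan-in two. Replace each gate by the convex hull of its truth table, as in \cite{val-82,yan-91}, and project onto the inputs and the output. The resulting polytope $P\subseteq[0,1]^n\times\R$ has an extension with $O(n+s)$ facets, and its only point over $x\in\{0,1\}^n$ is $(x,f(x))$. A vertical edge would lie over a vertex of the cube, so $\unit{n+1}$ is not an edge direction. By \eqref{eq:height}, the rows of the matrices $X_i$ in the proof of Lemma~\ref{lem:count} form a real span program \cite{kw-93} for $f$, with target $\tau-1$ and $2n\,\delta(P,\unit{n+1})$ vectors. A polynomial bound would therefore give polynomial-size real span programs for all functions with polynomial-size Boolean circuits.

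\end{document}
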